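\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{SOR-like iteration and FPI for absolute value equations\\ beyond the condition $\|A^{-1}\|_2<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SOR-like iteration for the absolute value equation $Ax-|x|=b$ is known to converge if $\nu=\|A^{-1}\|_2<1$ and $0<\omega<2/(1+\sqrt\nu)$. We remove the restriction on $\nu$ for symmetric positive definite $A$. For
\[
0<\omega<\frac{2}{1+\max\{\nu^{1/2},(\nu^3/\nu_*)^{1/4}\}},\qquad \nu_*=6.868\ldots,
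\]
every iteration sequence either converges linearly to a solution or tends to infinity. The second alternative is absent for all $b$ exactly when $x^\top Ax>x^\top|x|$ for all $x\ne0$. This condition allows arbitrarily large $\nu$ and multiple solutions. Neither the constant $\nu_*$ nor the exponent $3/4$ in the dichotomy can be improved. We obtain necessary and sufficient conditions for global convergence of the SOR-like iteration when $\nu\le\nu_*$, and of the fixed point iteration (FPI) for all $\nu$. For general nonsingular matrices, the dichotomy extends to $\nu=1$ and to no larger value.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
in which $A\in\R^{n\times n}$ is nonsingular, $b\in\R^n$, and $|x|$ is taken entry by entry. Its connection with linear complementarity is described in \cite{mame}, and solution methods are surveyed in \cite{survey}. Throughout, $\nu=\|A^{-1}\|_2$.

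Two methods that need only one factorization of $A$ are the SOR-like iteration of Ke and Ma \cite{kema},
\begin{equation}\label{eq:sor}
\begin{cases}
x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\\
y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|,
\end{cases}
\end{equation}
and the fixed point iteration (FPI) of Ke \cite{ke},
\begin{equation}\label{eq:fpi}
\begin{cases}
x^{(k+1)}=A^{-1}(y^{(k)}+b),\\
y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|.
\end{cases}
\end{equation}
Their parameters were studied in \cite{kema,ke,gwl,chyh}. Liu, Luo, Chen and Han proved the following theorem; its range for $\omega$ also appears in \cite{lch}.

\begin{theorem}[{\cite[Theorems 3.1 and 4.1]{llch}}]\label{thm:old}
Let $\nu<1$, and let $x_*$ be the unique solution of \eqref{eq:ave}. From any initial pair, \eqref{eq:sor} converges linearly to $(x_*,|x_*|)$ if $0<\omega<\frac{2-2\sqrt\nu}{1-\nu}=\frac2{1+\sqrt\nu}$, and \eqref{eq:fpi} does so if $0<\tau<\frac2{1+\nu}$.
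\end{theorem}

The proof is a contraction argument, so it cannot apply to equations with several solutions. Chen, Yu and Han \cite{cyh} covered $\nu=1$ for a Douglas--Rachford scheme, a special case of which is the recursion satisfied by the vectors $x^{(k)}$ in \eqref{eq:fpi}. The recent method of Wang and Xia \cite{wx} covers monotone AVEs. For symmetric positive definite (SPD) matrices, which include all the test matrices of \cite{llch}, both results require $\nu\le1$.

For SPD $A$, eliminating $y$ turns \eqref{eq:sor} into a heavy-ball method with step $\alpha=\omega^2$ and momentum $\beta=(1-\omega)^2$; see \eqref{eq:ge}. It acts in the $A$-inner product on a potential whose gradient has Lipschitz constant $L=1+\nu$, and which is nonconvex when $\nu>1$. The standard nonconvex step condition $\alpha<2(1-\beta)/L$ \cite{zk,ipiano} then reads
\begin{equation}\label{eq:classical}
\omega<\frac4{3+\nu}.
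\end{equation}
We obtain a strictly larger range for every $\nu>1$, of order $\nu^{-3/4}$ instead of $\nu^{-1}$.

Let $r_*$ be the unique positive root of
\[
\Pi(r)=7r^4-16r^3-6r^2-1 .
\]
Since $\Pi(2.62)<0<\Pi(2.621)$, we have $2.62<r_*<2.621$. Define
\begin{equation}\label{eq:defs}
\nu_*=r_*^2=6.868\ldots,\qquad
\bar\omega(\nu)=\frac{2}{1+\max\{\nu^{1/2},(\nu^3/\nu_*)^{1/4}\}}.
\end{equation}
Thus $\bar\omega(\nu)=2/(1+\sqrt\nu)$ for $\nu\le\nu_*$. For SPD $A$ we also put
\[
\sigma(A)=\max_{x\ne0}\frac{x^\top|x|}{x^\top Ax}\le\nu .
\]
A maximizer $v$ satisfies $|v|=\sigma(A)Av$. In fact $\sigma(A)$ is the aligning spectral radius of $A^{-1}$ studied by Radons and Tonelli-Cueto \cite{rt}, who showed that the AVE is solvable for all $b$ when this radius is below one. Our contributions are as follows.
\begin{enumerate}
\item For $0<\omega<\bar\omega(\nu)$, we extend the SOR-like part of Theorem~\ref{thm:old} to all matrices with $\nu\le1$ and to all SPD matrices (Theorem~\ref{thm:main}).
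\item For SPD $A$ with $\nu\le\nu_*$, a parameter $\omega\in(0,2)$ gives global convergence for all $b$ if and only if $\sigma(A)<1$ and $\omega<2/(1+\sqrt\nu)$ (Theorem~\ref{thm:iff}). The analogue for FPI holds for all $\nu$ (Theorem~\ref{thm:fpi}).
\item In Theorem~\ref{thm:main}, the SPD assumption for $\nu>1$ cannot be dropped, the constant $\nu_*$ cannot be increased, and the exponent $3/4$ cannot be decreased (Theorem~\ref{thm:sharp}).
\end{enumerate}

The proof uses frequency-domain multipliers in the tradition of Zames and Falb \cite{zf}, a homotopy as in Megretski and Rantzer \cite{mr}, and an error-bound argument in the manner of Luo and Tseng \cite{lt}. Multipliers and periodic orbits have been used to study the heavy-ball method on strongly convex functions \cite{lrp,gtd,pt}. The ingredient specific to the AVE, which gives the exponent $3/4$, is the inequality \eqref{eq:cross} for sign changes.

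Section~\ref{sec:pre} contains the lemmas. Sections~\ref{sec:sor} and~\ref{sec:fpi} treat the SOR-like iteration and FPI. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\medskip\noindent\textbf{Notation.} $\|\cdot\|$ is the $2$-norm, $x_\pm=\max\{\pm x,0\}$ entrywise, and $z^{(k)}=(x^{(k)},y^{(k)})$. Linear convergence means R-linear convergence. A sequence tends to infinity if its norm does. The letter $C$ denotes positive constants that do not depend on iteration indices and may change from line to line.

\section{Preliminaries}\label{sec:pre}
We begin with two known results.

\begin{lemma}[\cite{hoffman,robinson}]\label{lem:eb}
Let $G:\R^m\to\R^m$ be affine on each of finitely many closed polyhedra that cover $\R^m$. There are $\varepsilon_0,C>0$ such that $\|G(z)\|\le\varepsilon_0$ implies $G^{-1}(0)\neq\emptyset$ and $\operatorname{dist}(z,G^{-1}(0))\le C\|G(z)\|$.
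\end{lemma}

Indeed, Hoffman's bound applies on each polyhedron containing a zero, and the image of each other polyhedron is a closed set that misses $0$.

\begin{lemma}[\cite{pazy}]\label{lem:pazy}
If $T$ is a nonexpansive self-map of a Hilbert space, then $T^kz/k\to-v$ for every $z$, where $v$ is the element of least norm in the closure of the range of $I-T$.
\end{lemma}

In the rest of this section $A$ is symmetric. As in \cite{noor}, we use the potential
\[
f(x)=\tfrac12x^\top Ax-\tfrac12x^\top|x|-b^\top x,\qquad g(x)=\nabla f(x)=Ax-|x|-b .
\]
Since $g$ is Lipschitz,
\begin{equation}\label{eq:taylor}
|f(x')-f(x)|\le\|g(x)\|\,\|x'-x\|+\tfrac12(\|A\|+1)\|x'-x\|^2 .
\end{equation}

\begin{lemma}\label{lem:ineq}
Let $x,x'\in\R^n$, $d=x'-x$, $e=|x'|-|x|$ and $\eta=x_-^\top x'_+-x_+^\top x'_-$. Then
\begin{equation}\label{eq:trap}
f(x')-f(x)=\tfrac12(g(x)+g(x'))^\top d+\eta,\qquad 4\eta\le\|d\|^2-\|e\|^2 .
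\end{equation}
Moreover, let $0<t<1$ and $S(x,d)=(1+t)^2\sum_{i:\,x_i\ge0}(d_i)_+^2$. Then, for every $d'\in\R^n$,
\begin{equation}\label{eq:cross}
4\eta+S(x,d)-S(x',d')\le 2t(d+e)^\top d+\frac{(1-t^2)^2}{4t}\|d'-d\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Substituting $x=x_+-x_-$ and $|x|=x_++x_-$ gives
\[
\tfrac12(|x|+|x'|)^\top d=\tfrac12x'^\top|x'|-\tfrac12x^\top|x|+\eta,\qquad
\|d\|^2-\|e\|^2=4(x_-^\top x'_++x_+^\top x'_-).
\]
The trapezoidal rule is exact for the quadratic part of $f$, so \eqref{eq:trap} follows.

It suffices to prove \eqref{eq:cross} for $n=1$. Its right side is nonnegative because $|e|\le|d|$. If $d\le0$ or $x'\le0$, then $\eta\le0$ and $S(x,d)=0$, and we are done.

Let $d>0$ and $x'>0$. The quantity $4\eta+S(x,d)-2t(d+e)d$ equals $(1-t)^2d^2$ if $x\ge0$. It equals $4x'((1-t)d-x')\le(1-t)^2d^2$ if $x<0$. Now
\[
d\le|d'-d|+d'_+,\qquad \frac{4t}{(1-t^2)^2}+\frac1{(1+t)^2}=\frac1{(1-t)^2},
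\]
so the Cauchy--Schwarz inequality gives
\[
(1-t)^2d^2\le\frac{(1-t^2)^2}{4t}(d'-d)^2+(1+t)^2(d'_+)^2 .
\]
The last term is $S(x',d')$.
\end{proof}

The inequality in \eqref{eq:trap} is the interpolation inequality for smooth nonconvex functions \cite{thg}, applied to $\frac12x^\top|x|$.

Given a sequence $\{x^{(k)}\}_{k\ge0}$, we write
\begin{gather*}
f_k=f(x^{(k)}),\qquad g_k=g(x^{(k)}),\qquad d_k=x^{(k+1)}-x^{(k)},\qquad e_k=|x^{(k+1)}|-|x^{(k)}|,\\
\delta_k=\bigl(\|d_{k-1}\|^2+\|d_k\|^2+\|d_{k+1}\|^2\bigr)^{1/2}\quad(k\ge1).
\end{gather*}

\begin{lemma}\label{lem:freq}
Let $Q$ be a real quadratic form on $(\R^n)^4$, extended to complex vectors as a Hermitian form. Suppose that $Q(\ee^{-\ii\theta}v,v,\ee^{\ii\theta}v,\ee^{2\ii\theta}v)\le-\varepsilon\|v\|^2$ for all $\theta\in\R$ and $v\in\mathbb C^n$. Then, for any sequence and $1\le p<q$,
\[
\sum_{k=p}^{q-1}Q(d_{k-1},d_k,d_{k+1},d_{k+2})\le-\varepsilon\sum_{k=p-1}^{q+1}\|d_k\|^2+3\|Q\|(\delta_p^2+\delta_q^2).
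\]
\end{lemma}

\begin{proof}
Replace $d_k$ by $0$ for all integers $k\notin[p-1,q+1]$. This does not change the left side. By Parseval's identity, the sum over all $k\in\mathbb Z$ is at most $-\varepsilon\sum_k\|d_k\|^2$. The additional terms have $k\in\{p-3,p-2,p-1\}$ or $k\in\{q,q+1,q+2\}$. Their moduli are at most $\|Q\|\delta_p^2$ and $\|Q\|\delta_q^2$, respectively.
\end{proof}

\begin{lemma}\label{lem:conv}
Suppose that $\|g_k\|\le C\delta_k$ for $k\ge1$ and that
\begin{equation}\label{eq:diss}
\sum_{k=p-1}^{q+1}\|d_k\|^2\le C\bigl(|f_q-f_p|+\delta_p^2+\delta_q^2\bigr)\qquad(1\le p<q).
\end{equation}
If $\liminf_{q\to\infty}(|f_q|+\delta_q)<\infty$, then $x^{(k)}$ converges linearly to a solution of \eqref{eq:ave}.
\end{lemma}

\begin{proof}
By \eqref{eq:diss}, $E_j=\sum_{k\ge j}\|d_k\|^2$ is finite. Hence $g_k\to0$, and $f_{k+1}-f_k\to0$ by \eqref{eq:taylor}. For large $k$, Lemma~\ref{lem:eb} gives a solution $\bar x_k$ with $\|x^{(k)}-\bar x_k\|\le C\delta_k$. By \eqref{eq:taylor}, $|f_k-f(\bar x_k)|\le C\delta_k^2$.

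The solutions in one closed orthant form a convex set on which $\nabla f=0$. Thus $f$ takes finitely many values on the solution set. Since $f(\bar x_{k+1})-f(\bar x_k)\to0$, the value $f(\bar x_k)$ is eventually constant. Letting $q\to\infty$ in \eqref{eq:diss}, we obtain for large $p$
\[
E_{p-1}\le C\delta_p^2=C(E_{p-1}-E_{p+2}).
\]
So $E_j$ decays geometrically, and $x^{(k)}$ converges linearly. The limit is a zero of $g$.
\end{proof}

The last lemma supplies the parameters needed to apply Lemma~\ref{lem:freq}. For $r>1$ define
\begin{gather*}
\bar\nu(r)=\min\{r^2,(\nu_*r^4)^{1/3}\},\qquad
\Phi(\mu,c)=\bigl(r^2-(r^2-1)c\bigr)^2-\mu^2+4\mu rc,\\
\Psi_m(\mu,c)=(1+4mc)\Phi(\mu,c)-8m\mu rc(4c-1).
\end{gather*}
Note that $\bar\nu(r)=r^2$ exactly when $r\le r_*$.

\begin{lemma}\label{lem:par}
\textup{(a)} If $1<r\le8$, there is $m\ge0$ such that $\Psi_m(\mu,c)>0$ for $0\le\mu<\bar\nu(r)$ and $0\le c\le1$.

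\textup{(b)} If $r>8$, there is $t\in(0,1)$ such that $t(\mu+1)<2r$ and $\mu(1+t^4)<2t^2r^2$ for $0\le\mu<\bar\nu(r)$.
\end{lemma}

\begin{proof}
The function $\Psi_m$ is concave in $\mu$ and positive at $\mu=0$. The left sides in (b) are strictly increasing in $\mu$. It therefore suffices to prove the non-strict inequalities at $\mu=\bar\nu(r)$. Fix this $\mu$ and write $\Phi(c)=\Phi(\mu,c)$.

\smallskip\noindent\textbf{Case 1: $1<r\le8/3$.}
We have $\Phi(0)=r^4-\mu^2\ge0$. We claim that also $\Phi(\frac14)\ge0$. For $r\le r_*$ this follows from $16\Phi(\frac14)=-\Pi(r)$. For $r\ge r_*$ we have $\mu=\nu_*^{1/3}r^{4/3}$, and
\[
1+\frac{\Phi(\frac14)}{\mu^2}=\Bigl(\frac{3r^2+1}{4\mu}\Bigr)^2+\frac r\mu
\]
is a positive combination of powers of $r$. It is therefore convex in $\log r$. At $r_*$ its value is $1$, and its derivative with respect to $\log r$ is
\[
2\cdot\frac{3r_*^2+1}{4r_*^2}\cdot\frac{2r_*^2-4/3}{4r_*^2}-\frac1{3r_*}>\frac38-\frac1{3r_*}>0 .
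\]
This proves the claim.

Put $w=4c-1$ and $\kappa=\frac14(r^2-1)^2-4\Phi(0)$. Comparing leading coefficients and the values at $c=0,\frac14$ shows that
\[
\Phi(c)=\Phi(0)w^2+4c\,\Phi(\tfrac14)+\kappa cw\ge\kappa cw .
\]
Suppose that $\kappa\ge0$. Since $\kappa<r^4/4<8r^2\le8\mu r$, we may take $m=\kappa/(8\mu r-\kappa)$. Then $8m\mu r=(1+m)\kappa$, and
\[
\Psi_m\ge(1+4mc)\kappa cw-(1+m)\kappa cw=m\kappa cw^2\ge0 .
\]
Suppose that $\kappa<0$, which forces $r>r_*$, and take $m=0$. For $c\le\frac14$ we have $\Phi(c)\ge\kappa cw\ge0$. For $c\ge\frac14$ we have $\Phi(c)\ge\Phi(\frac14)\ge0$, because $\Phi$ is convex and
\[
\Phi'(\tfrac14)=4\mu r-\tfrac12(r^2-1)(3r^2+1)\ge4r_*^3-\tfrac{3685}{54}>0 .
\]

\smallskip\noindent\textbf{Case 2: $8/3\le r\le8$.}
Take $m=0$. With $h=r^2-(r^2-1)c$ and $u=2r/(r^2-1)$,
\[
\Phi(c)=(h-u\mu)^2+\mu(1+u^2)\bigl(B(r)-\mu\bigr),\qquad B(r)=\frac{4r^3(r^2-1)}{(r^2+1)^2}.
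\]
It remains to show that $B(r)^3/r^4\ge\nu_*$. The logarithm of the left side is concave in $\log r$, since $\log(r^2-1)$ and $-\log(r^2+1)$ are. So it suffices to check the endpoints. We have $B(8/3)=112640/15987>7.04$ and $B(8)=129024/4225>30.5$. Both give $B(r)^3/r^4>6.89>\nu_*$.

\smallskip\noindent\textbf{Case 3: $r>8$.}
Here $\mu>1.9\,r^{4/3}>3.8\,r>30$. Take $t=2r/(\mu+1)<1$. Since $\mu^3=\nu_*r^4$, the inequality $\mu(1+t^4)\le2t^2r^2$ is equivalent to
\[
\nu_*\Bigl(1+\frac1\mu\Bigr)^2+\frac{16\mu}{(\mu+1)^2}\le8 .
\]
The left side is less than $6.87\,(31/30)^2+16/30<7.9$.
\end{proof}

\section{New convergence range of SOR-like iteration and its sharpness}\label{sec:sor}
For $0<\omega<2$ put
\[
a=1-\omega,\qquad r=\frac{2-\omega}{\omega},\qquad
(\cH x)^{(k)}=\frac{x^{(k+1)}-2ax^{(k)}+a^2x^{(k-1)}}{\omega^2}.
\]
The first line of \eqref{eq:sor} says that
\begin{equation}\label{eq:y}
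y^{(k)}=\omega^{-1}A(x^{(k+1)}-ax^{(k)})-b\qquad(k\ge0),
\end{equation}
and the second line then becomes
\begin{equation}\label{eq:rec}
A(\cH x)^{(k)}-|x^{(k)}|=b\qquad(k\ge1).
\end{equation}
Conversely, every solution of \eqref{eq:rec}, completed by \eqref{eq:y}, is a sequence generated by \eqref{eq:sor}. The operator $\cH$ multiplies the sequence $\ee^{\ii k\theta}$ by
\begin{equation}\label{eq:H}
H(\theta)=\bigl(\cos\tfrac\theta2+\ii r\sin\tfrac\theta2\bigr)^2 .
\end{equation}

\subsection{New convergence analysis}

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be nonsingular, and assume that $\nu\le1$ or that $A$ is SPD. Let $0<\omega<\bar\omega(\nu)$, with $\bar\omega$ as in \eqref{eq:defs}. For every $b$ and every initial pair, the sequence generated by \eqref{eq:sor} has the following properties.
\begin{enumerate}
\item[\textup{(i)}] Either it converges linearly to $(x_*,|x_*|)$ for some solution $x_*$ of \eqref{eq:ave}, or it tends to infinity.
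\item[\textup{(ii)}] If $\nu\le1$, it converges if and only if \eqref{eq:ave} has a solution.
\item[\textup{(iii)}] If $A$ is SPD and $\sigma(A)<1$, it converges.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\nu<1$ this is Theorem~\ref{thm:old}. Write \eqref{eq:sor} as $z^{(k+1)}=Tz^{(k)}$. The map $T$ is piecewise affine and Lipschitz. Its fixed points are the pairs $(x_*,|x_*|)$ with $x_*$ a solution.

\smallskip\noindent\textbf{Step 1: the case $\nu=1$.}
Here $0<\omega<1$. Let $(u,v)=z-\tilde z$ and $(u',v')=Tz-T\tilde z$. Then $u'=au+\omega A^{-1}v$ and $v'=av+\omega w$ with $\|w\|\le\|u'\|$. The identity for the squared norm of a convex combination gives
\[
\|u'\|^2\le a\|u\|^2+\omega\|v\|^2-\tfrac a\omega\|u'-u\|^2,\qquad
\|v'\|^2\le a\|v\|^2+\omega\|u'\|^2-\tfrac a\omega\|v'-v\|^2 .
\]
Adding these, and writing $\|(u,v)\|_a^2=a\|u\|^2+\|v\|^2$, we get
\begin{equation}\label{eq:avg}
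\|Tz-T\tilde z\|_a^2\le\|z-\tilde z\|_a^2-\tfrac a\omega\|(I-T)z-(I-T)\tilde z\|^2 .
\end{equation}
If $T$ has no fixed point, then $\|(I-T)z\|$ is bounded away from zero by Lemma~\ref{lem:eb}. Hence $z^{(k)}$ tends to infinity by Lemma~\ref{lem:pazy}.

Otherwise let $D_k$ be the $\|\cdot\|_a$-distance from $z^{(k)}$ to the set of fixed points. By \eqref{eq:avg},
\[
D_{k+1}^2\le D_k^2-\tfrac a\omega\|z^{(k+1)}-z^{(k)}\|^2 .
\]
So the steps tend to zero, and Lemma~\ref{lem:eb} gives $D_k\le C\|z^{(k+1)}-z^{(k)}\|$ for large $k$. Therefore $D_k$ and the steps decay geometrically. This proves (i) and (ii). In (iii), $f$ is coercive and its minimizer solves \eqref{eq:ave}, so (ii) applies.

\smallskip
From now on $A$ is SPD and $\nu>1$. The assumption on $\omega$ means that $r>1$ and $\nu<\bar\nu(r)$. In particular $\omega<1$.

\smallskip\noindent\textbf{Step 2: the estimate \eqref{eq:diss}.}
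We prove \eqref{eq:diss} with a constant that depends only on $\omega$ and on an interval $[\mu_0,\mu_1]\subset(0,\bar\nu(r))$ containing the spectrum of $A^{-1}$. By \eqref{eq:rec}, for $k\ge1$,
\begin{equation}\label{eq:ge}
g_k=-\omega^{-2}A(d_k-a^2d_{k-1}),\qquad e_k=\omega^{-2}A(d_{k+1}-2ad_k+a^2d_{k-1}).
\end{equation}
Hence $\|g_k\|\le C\delta_k$, and $|f_{k+1}-f_k|\le C\delta_k^2$ by \eqref{eq:taylor}. Define
\begin{align*}
Q^1_k&=2(g_k+g_{k+1})^\top d_k+\|d_k\|^2-\|e_k\|^2,\\
Q^2_k&=-2(g_k+g_{k+2})^\top(d_k+d_{k+1})+\|d_k+d_{k+1}\|^2-\|e_k+e_{k+1}\|^2,\\
Q^3_k&=2(g_k+g_{k+1})^\top d_k+2t(d_k+e_k)^\top d_k+\frac{(1-t^2)^2}{4t}\|d_{k+1}-d_k\|^2 ,
\end{align*}
where $0<t<1$. Apply Lemma~\ref{lem:ineq} to the pairs $(x^{(k)},x^{(k+1)})$ and $(x^{(k+2)},x^{(k)})$. With $S_k=S(x^{(k)},d_k)\in[0,4\delta_k^2]$, we obtain
\begin{equation}\label{eq:three}
4(f_{k+1}-f_k)\le Q^1_k,\qquad 4(f_k-f_{k+2})\le Q^2_k,\qquad 4(f_{k+1}-f_k)+S_k-S_{k+1}\le Q^3_k .
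\end{equation}

By \eqref{eq:ge}, each $Q^j_k$ is a fixed quadratic form $Q^j$ in $(d_{k-1},d_k,d_{k+1},d_{k+2})$ whose blocks are polynomials in $A$. The hypothesis of Lemma~\ref{lem:freq} therefore needs checking only for unit vectors $v$ with $Av=v/\mu$.

Put $\zeta=\ee^{\ii\theta}$, $c=\cos^2\frac\theta2$ and $s=1-c$. For $d_k=\zeta^kv$ with $\zeta\ne1$, the formulas \eqref{eq:ge} give
\[
g_k=\frac{1-H}{\mu(\zeta-1)}\,d_k,\qquad e_k=\frac H\mu\,d_k .
\]
From \eqref{eq:H},
\[
|H|=c+r^2s,\qquad \operatorname{Re}H=c-r^2s,\qquad
\operatorname{Re}\Bigl[\frac{\zeta+1}{\zeta-1}(1-H)\Bigr]=-\cot\tfrac\theta2\,\operatorname{Im}H=-2rc .
\]
Also $|1+\zeta|^2=4c$, $|1-\zeta|^2=4s$ and $(1+\zeta^2)(1+\bar\zeta)=2(2c-1)(\zeta+1)$. The three Hermitian forms thus take the values
\begin{align*}
\widehat Q^1&=-\frac{4rc}\mu+1-\frac{|H|^2}{\mu^2}=-\frac{\Phi(\mu,c)}{\mu^2},\\
\widehat Q^2&=\frac{8rc(2c-1)}\mu+4c\Bigl(1-\frac{|H|^2}{\mu^2}\Bigr)=-\frac{4c\,\Phi(\mu,c)-8\mu rc(4c-1)}{\mu^2},\\
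\widehat Q^3&=-\frac{4rc}\mu+2t\Bigl(1+\frac{c-r^2s}\mu\Bigr)+\frac{(1-t^2)^2}{t}s\\
&=-\frac{2c}\mu\bigl[2r-t(\mu+1)\bigr]-\frac s{t\mu}\bigl[2t^2r^2-\mu(1+t^4)\bigr].
\end{align*}
By continuity these formulas also hold for $\zeta=1$.

If $r\le8$, take $Q=Q^1+mQ^2$ with $m$ from Lemma~\ref{lem:par}(a), so that $\widehat Q=-\Psi_m/\mu^2$. If $r>8$, take $Q=Q^3$ with $t$ from Lemma~\ref{lem:par}(b). In both cases $\widehat Q<0$ on the compact set $[\mu_0,\mu_1]\times[0,1]$. So Lemma~\ref{lem:freq} applies with some $\varepsilon>0$.

On the other hand, summing \eqref{eq:three} shows that $\sum_{k=p}^{q-1}Q_k$ is at least
\[
4(f_q-f_p)+4m(f_p+f_{p+1}-f_q-f_{q+1})\quad\text{or}\quad 4(f_q-f_p)+S_p-S_q,
\]
respectively. Both expressions are at least $-C(|f_q-f_p|+\delta_p^2+\delta_q^2)$. Together with Lemma~\ref{lem:freq}, this gives \eqref{eq:diss}.

\smallskip\noindent\textbf{Step 3: proof of (i).}
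If $z^{(k)}$ does not tend to infinity, then $z^{(q-1)}$ is bounded along a subsequence. Since $T$ is Lipschitz, $|f_q|+\delta_q$ is bounded along it too. By Lemma~\ref{lem:conv}, $x^{(k)}$ converges linearly to a solution $x_*$. By \eqref{eq:y}, $y^{(k)}$ converges linearly to $Ax_*-b=|x_*|$.

\smallskip\noindent\textbf{Step 4: proof of (iii).}
By (i) it suffices to prove boundedness. For $\lambda\in[1,2\nu]$ let $T_\lambda$ be the iteration map for the matrix $\lambda A$ and the right-hand side $0$. These maps are positively homogeneous, uniformly Lipschitz, and jointly continuous in $(\lambda,z)$. Let
\[
J=\{\lambda\in[1,2\nu]: T_\lambda^kz\to0\text{ for every }z\}.
\]
Theorem~\ref{thm:old} shows that $2\nu\in J$. We prove that $J$ is closed and open in $[1,2\nu]$.

The spectra of all matrices $(\lambda A)^{-1}$ lie in $[(2\nu\|A\|)^{-1},\nu]$, so the constants of Step~2 are uniform in $\lambda$. Let $\lambda\in J$ and consider the orbit of $z$ under $T_\lambda$. Taking $p=1$ and $q\to\infty$ in \eqref{eq:diss} gives $\sum_k\|d_k\|^2\le C\|z\|^2$. Moreover,
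\[
x^\top(\lambda Ax-|x|)\ge(1-\sigma(A))\,x^\top Ax\ge\frac{1-\sigma(A)}\nu\|x\|^2,
\]
so $\|x^{(k)}\|\le C\|g_k\|\le C\delta_k$ for $k\ge1$. By \eqref{eq:y}, there is $K>1$, independent of $\lambda\in J$, such that
\begin{equation}\label{eq:K}
\sum_{k\ge0}\|T_\lambda^kz\|^2\le K\|z\|^2\qquad\text{for all }z .
\end{equation}
This inequality passes to limits in $\lambda$ and implies $\lambda\in J$. Hence $J$ is closed.

Applying \eqref{eq:K} to the tails of an orbit gives $\|T_\lambda^kz\|^2\le K(1-1/K)^k\|z\|^2$. So there is $N$ with $\|T^N_\lambda z\|\le\frac13\|z\|$ for all $z$ and all $\lambda\in J$. By continuity on the unit sphere and homogeneity, $\|T_{\lambda'}^Nz\|\le\frac12\|z\|$ for all $\lambda'$ near $\lambda$. Hence $J$ is open, and therefore $1\in J$.

Finally, $T-T_1$ is a bounded map and $T_1$ is Lipschitz, so $T^N-T_1^N$ is bounded. Thus $\|T^Nz\|\le\frac13\|z\|+C$, and every orbit of $T$ is bounded.
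\end{proof}

\begin{remark}
Condition \eqref{eq:classical} reads $r>(1+\nu)/2$, whereas Theorem~\ref{thm:main} requires $r>\max\{\nu^{1/2},(\nu^3/\nu_*)^{1/4}\}$. The latter is strictly weaker for every $\nu>1$. As $\nu\to\infty$, we have $\bar\omega(\nu)\sim2\nu_*^{1/4}\nu^{-3/4}\approx3.24\,\nu^{-3/4}$.
\end{remark}

\subsection{Sharpness of the convergence range}
We call an iteration \emph{globally convergent for $A$} if it converges for every $b$ and every initial pair.

\begin{theorem}\label{thm:iff}
Let $A$ be SPD and $0<\omega<2$. If \eqref{eq:sor} is globally convergent for $A$, then
\begin{equation}\label{eq:iff}
\sigma(A)<1\qquad\text{and}\qquad\omega<\frac2{1+\sqrt\nu}.
\end{equation}
If $\nu\le\nu_*$, then \eqref{eq:iff} is also sufficient. For arbitrary $\nu$, some $\omega\in(0,2)$ gives global convergence if and only if $\sigma(A)<1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}(iii), only the necessity of \eqref{eq:iff} remains.

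Suppose that $\omega\ge2/(1+\sqrt\nu)$, so that $\kappa=r^2/\nu\in(0,1]$. Choose $v\ne0$ with $Av=v/\nu$, and put
\begin{equation}\label{eq:two}
x^{(k)}=(-1)^kv-\kappa|v|,\qquad b=-|v|-\kappa A|v| .
\end{equation}
Then $|x^{(k)}|=|v|-\kappa(-1)^kv$. Since $H(0)=1$ and $H(\pi)=-r^2$, this nonconvergent sequence satisfies \eqref{eq:rec}.

Now suppose that $\omega<2/(1+\sqrt\nu)$ and $\sigma=\sigma(A)\ge1$. Then $\nu\ge1$, so $a>0$. Choose $v\neq0$ with $|v|=\sigma Av$, put $b=|v|$, and start from zero. By induction $x^{(k)}=\alpha_kv$ and $y^{(k)}=\beta_k|v|$, where $\alpha_k,\beta_k\ge0$ and
\[
\alpha_{k+1}=a\alpha_k+\omega\sigma(\beta_k+1),\qquad\beta_{k+1}=a\beta_k+\omega\alpha_{k+1}.
\]
Hence $a\alpha_{k+1}+\beta_{k+1}=\alpha_{k+1}+a\beta_k\ge a\alpha_k+\beta_k+\omega$, and the sequence is unbounded.
\end{proof}

\begin{theorem}\label{thm:sharp}
In each of the following situations, \eqref{eq:sor} generates a bounded nonconvergent sequence for some $b$ and some initial pair.
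\begin{enumerate}
\item[\textup{(a)}] For every $\nu>1$ and every $\omega\in(0,2)$, with a suitable $A\in\R^{2\times2}$ satisfying $\|A^{-1}\|=\nu$.
\item[\textup{(b)}] For every $\nu>\nu_*$, with $n=1$, $A=1/\nu$ and a suitable $\omega\in(0,2/(1+\sqrt\nu))$.
\item[\textup{(c)}] For suitable SPD matrices with $\sigma(A)<1$ and arbitrarily large $\nu$, with a suitable $\omega\in(0,2.03\,\bar\omega(\nu))$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we construct a sequence for which the left side of \eqref{eq:rec} does not depend on $k$.

\smallskip
(a) If $r^2\le\nu$, use $A=I/\nu$ and \eqref{eq:two}. Otherwise choose $\theta\in(0,\pi)$ with $|H(\theta)|=\nu$. Identify $\R^2$ with $\mathbb C$, and let $A$ be multiplication by $1/H(\theta)$. The points $x^{(k)}=2+2\ii+\ee^{\ii k\theta}$ lie in the positive quadrant, where the entrywise absolute value is the identity. The left side of \eqref{eq:rec} equals $(A-I)(2+2\ii)$.

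\smallskip
(b) The function $(3r^2+1)^2/16+\nu r-\nu^2$ equals $-\Pi(\sqrt\nu)/16<0$ at $r=\sqrt\nu$. It therefore has a zero $r>\sqrt\nu$. Put
\[
\omega=\frac2{1+r},\qquad \ell=\frac{3r^2-1}4,\qquad u=\nu+\ell-\frac r2>0 .
\]
The equation for $r$ can be written as $(\nu-\ell-r/2)\,u=r^2$. For any $3$-periodic sequence,
\[
(\cH x)^{(k)}-\nu|x^{(k)}|=\frac{r^2+1}4\sum_{j=0}^2x^{(j)}
+\Bigl[\frac r2\bigl(x^{(k+1)}-x^{(k-1)}\bigr)-\ell x^{(k)}-\nu|x^{(k)}|\Bigr].
\]
For the sequence $0,-u,r,0,-u,r,\ldots$ the bracket takes the values
\[
-\tfrac r2(u+r),\qquad \tfrac{r^2}2+(\ell-\nu)u,\qquad\tfrac r2u-(\ell+\nu)r .
\]
The two relations for $u$ show that these values are equal.

\smallskip
(c) Like the roots-of-unity cycles of \cite{gtd}, the orbit will be built from a single harmonic. Let $N$ be a large multiple of $6$. Put $\theta=2\pi/N$, $\chi=\theta/4$ and $\phi=\pi/3-\chi$. Identify $\R^N$ with the $N$-periodic real sequences, on which $\cH$ acts as an invertible circulant matrix. Define
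\[
\Gamma(\xi)=\frac2N\sum_{j=0}^{N-1}\xi_j\,\ee^{-\ii(\phi+j\theta)},\qquad \xi^0_j=\cos(\phi+j\theta)-\cos\phi .
\]
Then $\Gamma(\xi^0)=1$ and $\Gamma(\cH\xi)=H(\theta)\Gamma(\xi)$.

Modulo $N$, we have $\xi^0_j\ge0$ exactly for $-N/3<j\le0$. For $l=1,2$, the sum of $\ee^{-\ii l(\phi+j\theta)}$ over these $j$ is $\ee^{-\ii l\chi}\sin(l\pi/3)/\sin(2l\chi)$. Using $|\xi^0|=2\xi^0_+-\xi^0$, we find
\[
\Gamma_N:=\Gamma(|\xi^0|)=-\frac13+\frac{\sqrt3}N\Bigl(\frac{\ee^{-2\ii\chi}}{\sin4\chi}-\frac{(\cos\chi+\sqrt3\sin\chi)\,\ee^{-\ii\chi}}{\sin2\chi}\Bigr).
\]
Put $\gamma=\frac13+\frac{\sqrt3}{2\pi}$. As $N\to\infty$,
\[
\operatorname{Re}\Gamma_N\to-\gamma,\qquad
\operatorname{Im}\Gamma_N=\frac{\sqrt3}{2N}\Bigl(1+\sqrt3\tan\chi-\frac1{\cos2\chi}\Bigr)\sim\frac{3\pi}{4N^2}.
\]

As $r$ runs through $(0,\infty)$, the argument $\arg H(\theta)=2\arctan(r\tan\frac\pi N)$ increases strictly from $0$ to $\pi$. So for large $N$ there are unique $r_N,\nu_N>0$ such that $H(\theta)=\nu_N\Gamma_N$ at $r=r_N$. Comparing arguments, and then imaginary parts, gives
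\[
r_N\sim\frac{8\gamma}{3\pi^2}N^3,\qquad \nu_N=\frac{r_N\sin\theta}{\operatorname{Im}\Gamma_N}\sim\frac83Nr_N .
\]
Hence $\nu_N\to\infty$, and $\omega_N=2/(1+r_N)$ satisfies
\begin{equation}\label{eq:ratio}
\frac{\omega_N}{\bar\omega(\nu_N)}\to\Bigl(\frac{64\pi^2}{9\gamma\nu_*}\Bigr)^{1/4}<2.03 .
\end{equation}

Fix a large $N$. Let $P$ be the orthogonal projector onto the span of $(\cos j\theta)_j$ and $(\sin j\theta)_j$. Let $P_0$ be the orthogonal projector onto the constants, and let $R=I-P-P_0$. For $r$ near $r_N$ and small $\varepsilon\ge0$, the contraction principle gives a unique solution of
\[
\xi=\xi^0+\varepsilon\cH^{-1}R|\xi| ,
\]
and this solution is continuous in $(r,\varepsilon)$. For $\varepsilon=0$, the function $\arg H(\theta)-\arg\Gamma(|\xi|)$ changes sign at $r_N$. By the intermediate value theorem, for small $\varepsilon>0$ there is $(r,\nu)$, as close to $(r_N,\nu_N)$ as we wish, with $H(\theta)=\nu\,\Gamma(|\xi|)$. Take also $1/\varepsilon>1+\nu$, and put
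\[
A=\nu^{-1}P+\varepsilon^{-1}(I-P),\qquad b=A\cH\xi-|\xi| .
\]
Then $A$ is an SPD circulant with $\|A^{-1}\|=\nu$. We have $Pb=0$ because $\Gamma(\xi)=1$, and $Rb=0$ because $R\xi^0=0$. So $b$ is a constant vector. The cyclic shifts $x^{(k)}=(\xi_{j+k})_j$ therefore form a nonconstant periodic solution of \eqref{eq:rec}. By \eqref{eq:ratio}, we can arrange that $\omega<2.03\,\bar\omega(\nu)$.

It remains to check that $\sigma(A)<1$. Write $x=u+w\ne0$ with $u=Px$. Since $u_{j+N/2}=-u_j$, we have $u^\top|u|=0$. Hence
\[
x^\top|x|\le2\|u\|\,\|w\|+\|w\|^2<\nu^{-1}\|u\|^2+\varepsilon^{-1}\|w\|^2=x^\top Ax .\qedhere
\]
\end{proof}

\begin{remark}
The matrix in (b) has $\sigma(A)>1$. Thus (b) shows that $\nu_*$ is best possible in Theorem~\ref{thm:main}(i); we do not claim this for part (iii) alone. By (c), the exponent $3/4$ is best possible in both parts.
\end{remark}

\section{Exact convergence range of FPI method}\label{sec:fpi}
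For SPD $A$, FPI is a preconditioned gradient method for $f$, and the usual descent estimate replaces the frequency analysis.

\begin{theorem}\label{thm:fpi}
Let $A$ be SPD and $0<\tau<2$. If $\tau<2/(1+\nu)$, every sequence generated by \eqref{eq:fpi} either converges linearly to $(x_*,|x_*|)$ for some solution $x_*$, or tends to infinity. FPI is globally convergent for $A$ if and only if
\[
\sigma(A)<1\qquad\text{and}\qquad\tau<\frac2{1+\nu}.
\]
\end{theorem}

\begin{proof}
The iteration \eqref{eq:fpi} is equivalent to $y^{(k)}=Ax^{(k+1)}-b$ for $k\ge0$ together with $Ad_k=-\tau g_k$ for $k\ge1$. Hence, for $k\ge1$,
\[
f_{k+1}-f_k\le g_k^\top d_k+\tfrac12d_k^\top(A+I)d_k\le-\Bigl(\frac1\tau-\frac{1+\nu}2\Bigr)d_k^\top Ad_k .
\]
If $\tau<2/(1+\nu)$, this gives \eqref{eq:diss}, and the dichotomy follows from Lemma~\ref{lem:conv} as in Step~3 above. If also $\sigma(A)<1$, then $f$ is coercive, so the sequence is bounded and converges.

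If $\tau\ge2/(1+\nu)$, then \eqref{eq:two} with $\kappa=(2/\tau-1)/\nu\in(0,1]$ satisfies $Ad_k=-\tau g_k$ and does not converge.

Finally let $\tau<2/(1+\nu)$ and $\sigma=\sigma(A)\ge1$. Take $v\ne0$ with $|v|=\sigma Av$, put $b=|v|$, and start from zero. Then $y^{(k)}=\beta_k|v|$ with $\beta_{k+1}=(1-\tau)\beta_k+\tau\sigma(\beta_k+1)\ge\beta_k+\tau$, so the sequence is unbounded.
\end{proof}

\section{Examples}\label{sec:ex}
Both examples are computed in closed form.

\begin{example}\label{ex:1}
For $\lambda>\nu>1$ let
\[
A=\frac12\begin{bmatrix}\lambda+1/\nu&\lambda-1/\nu\\ \lambda-1/\nu&\lambda+1/\nu\end{bmatrix},
\]
so that $\|A^{-1}\|=\nu$. For $x=(w+u,w-u)^\top/\sqrt2\ne0$ we have $x^\top Ax=u^2/\nu+\lambda w^2$. If $|w|\le|u|$, then $x^\top|x|=2|u|w<x^\top Ax$ because $\lambda>\nu$. If $|w|>|u|$, then $x^\top|x|\le u^2+w^2<x^\top Ax$ because $\lambda+1/\nu>2$. Thus $\sigma(A)<1$, however large $\nu$ is.

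For $\nu=4$ and $\lambda=17/4$, the matrix is $A=\begin{bmatrix}9/4&2\\2&9/4\end{bmatrix}$. With $b=(1,1)^\top$, the vectors $(20,-12)^\top$, $(-12,20)^\top$ and $\frac4{13}(1,1)^\top$ all solve \eqref{eq:ave}. So no criterion that implies unique solvability applies. Among parameters in $(0,2)$, the SOR-like iteration is globally convergent for $A$ exactly when $\omega<2/3$, and FPI exactly when $\tau<2/5$. Condition \eqref{eq:classical} gives only $\omega<4/7$.
\end{example}

\begin{example}
For $\nu<1$, the parameters found optimal in \cite{llch} are $\omega=\tau=1$, and the two methods then coincide. For $\nu>1$ this choice is not globally convergent, and the methods can differ in speed.

Take $A$ as in Example~\ref{ex:1} and $b=-(\lambda+1)(1,1)^\top$. Both iterations are affine near the solution $x_*=-(1,1)^\top$. The FPI matrix has the eigenvalues $1-\tau(1+\nu)$ and $1-\tau(1+1/\lambda)$. For every $\tau$, its spectral radius is therefore at least
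\[
\frac{\nu-1/\lambda}{\nu+2+1/\lambda}>1-\frac4\nu .
\]
The eigenvalues of the SOR-like matrix solve $\zeta^2-(2a-\omega^2\mu)\zeta+a^2=0$ with $\mu\in\{\nu,1/\lambda\}$. They all have modulus $1-\omega$ if $r^2\ge1+\nu$.

For $\nu=4$ and $\lambda=17/4$, the globally convergent choice $\omega=2/(1+\sqrt5)$ gives the local factor $(3-\sqrt5)/2\approx0.382$. No parameter gives FPI a factor below $32/53\approx0.604$. For large $\nu$, the globally convergent choice $\omega=3\nu^{-3/4}$ gives the factor $1-3\nu^{-3/4}$.
\end{example}

\section{Conclusions}\label{sec:con}
For SPD matrices, the exact condition under which the SOR-like iteration or FPI can be made globally convergent is $x^\top Ax>x^\top|x|$ for all $x\ne0$. It places no bound on $\|A^{-1}\|_2$. The range $0<\omega<2/(1+\sqrt\nu)$ excludes bounded nonconvergent SOR-like sequences precisely up to $\nu=1$ for general matrices, and precisely up to $\nu=\nu_*$ for SPD matrices. For larger $\nu$ we obtained a range of order $\nu^{-3/4}$, and periodic orbits occur within a factor $2.03$ of it for arbitrarily large $\nu$. The exact threshold for $\nu>\nu_*$ is not determined here.

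\begin{thebibliography}{99}
\bibitem{chyh} C. Chen, B. Huang, D. Yu and D. Han. Optimal parameter of the SOR-like iteration method for solving absolute value equations. \emph{Numer. Algorithms}, 96:799--826, 2024.
\bibitem{cyh} C. Chen, D. Yu and D. Han. Exact and inexact Douglas--Rachford splitting methods for solving large-scale sparse absolute value equations. \emph{IMA J. Numer. Anal.}, 43:1036--1060, 2023.
\bibitem{gtd} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
\bibitem{gwl} P. Guo, S.-L. Wu and C.-X. Li. On the SOR-like iteration method for solving absolute value equations. \emph{Appl. Math. Lett.}, 97:107--113, 2019.
\bibitem{survey} M. Hlad\'ik, H. Moosaei, F. Hashemi, S. Ketabchi and P. M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges. \emph{Comput. Optim. Appl.}, 93:435--488, 2026.
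\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.
\bibitem{ke} Y.-F. Ke. The new iteration algorithm for absolute value equation. \emph{Appl. Math. Lett.}, 99:105990, 2020.
\bibitem{kema} Y.-F. Ke and C.-F. Ma. SOR-like iteration method for solving absolute value equations. \emph{Appl. Math. Comput.}, 311:195--202, 2017.
\bibitem{lrp} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26:57--95, 2016.
\bibitem{lch} X. Li, C. Chen and D. Han. A generalization of the relaxation-based matrix splitting iterative method for solving the system of generalized absolute value equations. arXiv:2312.10891.
\bibitem{llch} J. Liu, T. Luo, C. Chen and D. Han. SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters. arXiv:2412.12608.
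\bibitem{lt} Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.}, 46:157--178, 1993.
\bibitem{mame} O. L. Mangasarian and R. R. Meyer. Absolute value equations. \emph{Linear Algebra Appl.}, 419:359--367, 2006.
\bibitem{mr} A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42:819--830, 1997.
\bibitem{noor} M. A. Noor, J. Iqbal, K. I. Noor and E. Al-Said. On an iterative method for solving absolute value equations. \emph{Optim. Lett.}, 6:1027--1033, 2012.
\bibitem{ipiano} P. Ochs, Y. Chen, T. Brox and T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. \emph{SIAM J. Imaging Sci.}, 7:1388--1419, 2014.
\bibitem{pt} D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}. Two answers on heavy-ball dynamics. arXiv:2610.09912.
\bibitem{pazy} A. Pazy. Asymptotic behavior of contractions in Hilbert space. \emph{Israel J. Math.}, 9:235--240, 1971.
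\bibitem{rt} M. Radons and J. Tonelli-Cueto. Generalized Perron roots and solvability of the absolute value equation. arXiv:1912.08157.
\bibitem{robinson} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.}, 14:206--214, 1981.
\bibitem{thg} A. B. Taylor, J. M. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J. Optim.}, 27:1283--1313, 2017.
\bibitem{wx} H. Wang and Y. Xia. A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations. arXiv:2608.24346.
\bibitem{zf} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6:89--108, 1968.
\bibitem{zk} S. K. Zavriev and F. V. Kostyuk. Heavy-ball method in nonconvex optimization problems. \emph{Comput. Math. Model.}, 4:336--341, 1993.
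\end{thebibliography}
\end{document}
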